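# A SHORT CONVERGENCE PROOF FOR MULTIPLE-SETS SPLIT FEASIBILITY ALGORITHMS IN SMOOTH UNIFORMLY CONVEX BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that two algorithms of F. Wang for a consistent multiple-sets split feasibility problem converge strongly to the solution nearest to the starting point. As in the original paper, the domain space is smooth and uniformly convex, and the range space is smooth, reflexive and strictly convex. One diameter estimate and Cantor's intersection theorem replace all the usual arguments with weak convergence. The self-adaptive algorithm is covered exactly as published. For the other algorithm, the published step-size bound is too large when there are two or more pairs of sets. We show this by a counterexample and prove the theorem with the best possible bound.

**Keywords.** Split feasibility problem; Haugazeau's method; Metric projection; Uniform convexity.

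## 1. Introduction

The split feasibility problem (SFP) of Censor and Elfving [6] asks for a point of a closed convex set whose image under a linear operator lies in a second closed convex set. We study its multiple-sets version (MSSFP), which asks for a point of

$$\mathscr S=\{x\in X:\ x\in C_i \text{ and } A_ix\in Q_i \text{ for } i=1,\dots,m\}. \tag{1.1}$$

Here $X$ and $Y$ are real Banach spaces, the sets $C_i\subseteq X$ and $Q_i\subseteq Y$ are nonempty, closed and convex, and the operators $A_i:X\to Y$ are bounded and linear.

Byrne's CQ algorithm [5] for the SFP was carried over to Banach spaces by Schöpfer, Schuster and Louis [13], who proved weak convergence. Takahashi [14] and Wang [15] obtained strong convergence by projecting the starting point onto outer approximations of the solution set, a device that goes back to Haugazeau [11].

Wang [16] then treated the MSSFP. With $d$ denoting distance, $P$ metric projection and $J$ the duality mapping, put

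$$\begin{aligned}
f(x)&=\sum_{i=1}^m\big[d(x,C_i)^2+d(A_ix,Q_i)^2\big],\\
g(x)&=\sum_{i=1}^m\big[J_X(x-P_{C_i}x)+A_i^*J_Y(A_ix-P_{Q_i}A_ix)\big].
\end{aligned}$$

Wang's iteration is

$$\begin{cases}
w_n=x_n-r_nJ_{X^*}g(x_n),\\
H_n=\{z\in X:\langle w_n-z,J_X(x_n-w_n)\rangle\ge0\},\\
G_n=\{z\in X:\langle x_n-z,J_X(x_0-x_n)\rangle\ge0\},\\
x_{n+1}=P_{H_n\cap G_n}x_0,
\end{cases} \tag{1.2}$$

with one of the two step-size rules

$$0<r\le r_n\le\frac1{1+\max_i\|A_i\|^2}, \tag{1.3}$$

$$r_n=\frac{f(x_n)}{\|g(x_n)\|^2}\qquad(\text{stop if } g(x_n)=0). \tag{1.4}$$

Theorems 4.1 and 4.2 of [16] assert, for (1.3) and (1.4) respectively, that $x_n\to P_{\mathscr S}x_0$ under the following hypothesis.

**(A)** $X$ is smooth and uniformly convex, $Y$ is smooth, reflexive and strictly convex, and $\mathscr S\neq\emptyset$.

The proof in [16] follows the usual pattern for Haugazeau-type methods; see [3, 9], the concise Hilbert space version in [1, Proposition 2.1], and the recent [12, Theorem 3.1]. One shows that $x_{n+1}-x_n\to0$ and that every weak cluster point is a solution. One then identifies the weak limit and upgrades weak convergence to strong convergence. Bauschke, Chen and X. Wang [2] avoid weak convergence by a Cauchy argument in Hilbert space. Their algorithm, however, retains all earlier half-spaces, so that its outer approximations are nested. The sets $H_n\cap G_n$ need not be nested.

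Our purpose is to prove convergence of (1.2) under (A) by a simpler argument. Let $B$ be the smallest closed ball about $x_0$ that contains the iterates. Uniform convexity forces the diameter of the cap $B\cap G_n$ to tend to zero. This cap contains $x_n$ and $x_{n+1}$, from which we deduce that $B$ contains a solution. That solution lies in every cap, so it is the limit. The same proof serves both algorithms.

One correction is unavoidable: **Theorem 4.1 of [16] is false as printed for every $m\ge2$** (Example 4.1). We prove it with the upper bound in (1.3) replaced by $1/\kappa$, where

$$\kappa=m+\sum_{i=1}^m\|A_i\|^2.$$

This is the published bound when $m=1$, and no larger bound depending only on $m$ and the norms $\|A_i\|$ is valid. Theorem 4.2 of [16] is proved unchanged.

## 2. Preliminaries

Hypothesis (A) is in force throughout. We fix $x_0\in X$ and write $B(R)=\{x\in X:\|x-x_0\|\le R\}$. All limits are norm limits.

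**Definition 2.1.** The space $X$ is *uniformly convex* if for every $\varepsilon>0$ there is $\delta>0$ such that $\|u\|,\|v\|\le1$ and $\|u-v\|\ge\varepsilon$ imply $\|u+v\|/2\le1-\delta$.

We take for granted the textbook facts that give (1.2) its meaning; see [8, 10]. Metric projections onto nonempty closed convex subsets of $X$ or $Y$ exist and are unique. The duality mappings of $X$, $Y$ and $X^*$, defined by $\langle u,Ju\rangle=\|u\|^2=\|Ju\|^2$, are single-valued and homogeneous, and $J_XJ_{X^*}=I$. In $X$ and $Y$, the functional $Ju$ is the Gâteaux derivative of $\frac12\|\cdot\|^2$ at $u$.

The next two lemmas are classical (cf. [10]), and we include their proofs.

**Lemma 2.1.** *Let $K$ be a closed convex subset of $X$ or $Y$, let $x$ be a point of the same space, and let $p\in K$. Then $p=P_Kx$ if and only if $\langle p-z,J(x-p)\rangle\ge0$ for all $z\in K$.*

*Proof.* For $z\in K$, the convex function $t\mapsto\frac12\|x-p+t(p-z)\|^2$ on $[0,1]$ is minimal at $0$ exactly when its derivative there, $\langle p-z,J(x-p)\rangle$, is nonnegative. □

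**Lemma 2.2.** *Let $K_n\subseteq X$ be nonempty closed convex sets such that $d(x_0,K_n)$ is nondecreasing with limit $R<\infty$. Then*

(1) $\operatorname{diam}(B(R)\cap K_n)\to0$;

(2) *if the sets $K_n$ decrease, they have a common point in $B(R)$.*

*Proof.* (1) We may assume $R>0$. Take $\varepsilon$ and $\delta$ as in Definition 2.1. If two points of $B(R)\cap K_n$ are at least $\varepsilon R$ apart, their midpoint shows that $d(x_0,K_n)\le(1-\delta)R$. This fails for all large $n$.

(2) The closed sets $B(R)\cap K_n$ decrease, and each contains the corresponding point $P_{K_n}x_0$. By (1), Cantor's intersection theorem applies. □

## 3. Reformulation of the MSSFP

We regard the MSSFP as the equation $f(x)=0$. The function $f$ is a proximity function of the kind used in [7]. It is a sum of squares of nonnegative continuous convex functions, hence continuous and convex, and its zero set is $\mathscr S$. The following estimates are those of [16], with a corrected constant in the second.

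**Lemma 3.1.** *For all $x\in X$ and $z\in\mathscr S$,*

$$f(x)\le\langle x-z,g(x)\rangle, \tag{3.1}$$

$$\|g(x)\|^2\le\kappa f(x). \tag{3.2}$$

*Proof.* List the $2m$ pairs $(I,C_i)$ and $(A_i,Q_i)$ as $(L_j,D_j)$, and put $u_j=L_jx-P_{D_j}L_jx$. Then $f(x)=\sum_j\|u_j\|^2$ and $g(x)=\sum_jL_j^*Ju_j$. Since $L_jz\in D_j$, Lemma 2.1 gives

$$\langle x-z,L_j^*Ju_j\rangle=\|u_j\|^2+\langle P_{D_j}L_jx-L_jz,Ju_j\rangle\ge\|u_j\|^2.$$

Summing over $j$ proves (3.1). The Cauchy–Schwarz inequality applied to $\|g(x)\|\le\sum_j\|L_j\|\|u_j\|$ proves (3.2). □

## 4. Convergence of the algorithms

Both algorithms will be instances of the following one. We write $g_n=g(x_n)$.

**Algorithm 4.1.** Starting from $x_0$, perform the iteration (1.2) with step sizes $r_n>0$ such that

$$r_n\|g_n\|^2\le f(x_n). \tag{4.1}$$

Since $J_X(x_n-w_n)=r_ng_n$ and $\langle x_n-w_n,g_n\rangle=r_n\|g_n\|^2$, we have

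$$H_n=\{z\in X:\ r_n\|g_n\|^2\le\langle x_n-z,g_n\rangle\}. \tag{4.2}$$

We begin with the standard induction for Haugazeau's method (cf. [1, 16]).

**Lemma 4.1.** *Under (A), Algorithm 4.1 is well defined, and $\mathscr S\subseteq G_n$ and $x_n=P_{G_n}x_0$ for all $n$.*

*Proof.* We have $G_0=X$. Suppose that $x_n$ is defined and $\mathscr S\subseteq G_n$. By (4.1), (3.1) and (4.2), also $\mathscr S\subseteq H_n$. Hence $x_{n+1}$ exists, and Lemma 2.1 gives $\mathscr S\subseteq H_n\cap G_n\subseteq G_{n+1}$. The identity $x_n=P_{G_n}x_0$ is Lemma 2.1 with $K=G_n$. □

We can now prove the main result.

**Theorem 4.1.** *Assume (A), and let $\{x_n\}$ be produced by Algorithm 4.1 with $\limsup_nr_n>0$. Then $\{x_n\}$ converges strongly to $P_{\mathscr S}x_0$.*

*Proof.* Since $G_n$ contains $x_{n+1}$ and $\mathscr S$, the numbers $\|x_n-x_0\|=d(x_0,G_n)$ are nondecreasing with a limit $R\le d(x_0,\mathscr S)$. By Lemma 2.2(1),

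$$\varepsilon_n:=\operatorname{diam}(B(R)\cap G_n)\to0.$$

Both $x_n$ and $x_{n+1}$ lie in $B(R)\cap G_n$, and $x_{n+1}\in H_n$. So (4.2) gives $r_n\|g_n\|\le\varepsilon_n$. For a fixed $z\in\mathscr S$, (3.1) now yields

$$r_nf(x_n)\le\|x_n-z\|\,\varepsilon_n\to0,$$

whence $\inf_nf(x_n)=0$.

Thus each of the decreasing closed convex sets $\{f\le1/k\}$, $k\ge1$, is at distance at most $R$ from $x_0$. By Lemma 2.2(2), they have a common point $p\in B(R)$. Then $p\in\mathscr S$, and $p=P_{\mathscr S}x_0$ because $R\le d(x_0,\mathscr S)$. Finally, $p\in B(R)\cap G_n$ for every $n$, so

$$\|x_n-p\|\le\varepsilon_n\to0. \qquad\square$$

**Remark 4.1.** The proof in [16] already needs the midpoint estimate of Lemma 2.2(1), for the pair $x_n,x_{n+1}$. It then uses weak sequential compactness, demiclosedness of $I-P_{C_i}$ and $I-P_{Q_i}$, weak continuity of the $A_i$, weak lower semicontinuity of the norm, and the Kadec–Klee property. Above, that one estimate and Cantor's theorem do the work of all five tools. The fixed point reformulation of [16] is not needed either.

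**Remark 4.2.** The individual ingredients are old. Combettes [9] used uniform convexity to analyze outer approximation methods in Banach spaces. To our recollection, he also compares $x_n$ with the solution by a midpoint estimate, once the weak cluster points are known to be feasible. Boyd and Wong [4] applied Cantor's theorem to the sublevel sets of a residual to prove the contraction principle. Our contribution is to apply Lemma 2.2 both to the half-spaces $G_n$ and to the sublevel sets of $f$, which supply the nestedness that the half-spaces lack.

The two theorems of [16] follow at once, the first in corrected form.

**Corollary 4.1.** *Assume (A). If $0<r\le r_n\le1/\kappa$ for all $n$, then (1.2) is well defined and $\{x_n\}$ converges strongly to $P_{\mathscr S}x_0$.*

*Proof.* Condition (4.1) holds by (3.2), so Lemma 4.1 and Theorem 4.1 apply. □

**Corollary 4.2.** *Assume (A). The iteration (1.2) with the rule (1.4) is well defined, and it either stops at $P_{\mathscr S}x_0$ or converges strongly to this point.*

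*Proof.* While $g_n\ne0$, condition (4.1) holds with equality, and $r_n\ge1/\kappa$ by (3.2). If $g_N=0$, continue with $r_n=1$ for $n\ge N$. Then $H_N=X$ and $x_{N+1}=P_{G_N}x_0=x_N$, so the sequence stays at $x_N$ and (4.1) still holds. In both cases Lemma 4.1 and Theorem 4.1 apply. □

It remains to show that the bound in Corollary 4.1 cannot be enlarged.

**Example 4.1.** Let $X=Y=\mathbb R$, $C_i=Q_i=(-\infty,0]$ and $A_ix=a_ix$, with arbitrary $a_i\ge0$. Take $x_0=1$, so that $P_{\mathscr S}x_0=0$, and a constant step size $r>1/\kappa$. Then $g_0=\kappa$ and $H_0=(-\infty,1-r\kappa]$, so $x_1=1-r\kappa<0$. Since $g_1=0$, the sequence stays at $x_1$ and does not converge to $P_{\mathscr S}x_0$. For $m\ge2$, the step size $r=1/(1+\max_ia_i^2)$ exceeds $1/\kappa$ and is allowed by (1.3).

Under (1.3) the iteration may even break down. Take instead $m=2$, $C_i=Q_i=\{0\}$, $A_i=I$, $r_n=1/2$ and $x_0=1$. Then $x_1=-1$, and the sets $H_1=[1,\infty)$ and $G_1=(-\infty,-1]$ are disjoint.

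**Remark 4.3.** The discrepancy arises in the proof of [16, Lemma 4.1], where a factor $m$ is lost in estimating the square of a sum of $m$ terms. Since $\kappa\le m(1+\max_i\|A_i\|^2)$, Corollary 4.1 shows that the whole range (1.3) becomes valid if $g$ is replaced by the average $g/m$ in (1.2).
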